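# GUE Level Spacings of Pauli Tomography Errors at High Shot Count: Weakly Depolarized, GHZ and Typical Pure States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keenan, Goold and Nico-Katz proposed that the error matrix of $N$-qubit Pauli tomography can be replaced by a sample of the Gaussian unitary ensemble (GUE). We prove a version of this correspondence at the scale of individual eigenvalues. We work in their Gaussian model, or with at least $2^{7N}$ shots per setting. As $N\to\infty$, the empirical distribution of the ratios of consecutive gaps of a single error matrix converges to that of the GUE. This holds for every state mixed with white noise of weight at least $(3/4)^N$, for the noiseless GHZ state, and for Haar-typical pure states. With randomly drawn settings it also holds for all fully separable states. The semicircle law is not needed, and for the GHZ state the semicircle prediction of the trace distance is exponentially too large. The proof rests on a universality criterion for Gaussian matrices with arbitrary mean and strongly degenerate covariance. Apart from a normalization, the criterion asks only that the directions of low variance be nearly orthogonal, on average, to matrices of rank one.

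## I. Introduction

Quantum state tomography (QST) produces an estimate $\rho'$ of an $N$-qubit state $\rho$ from measurements on copies of it. The error $\Delta\rho=\rho'-\rho$ is a random Hermitian matrix of dimension $D=2^N$. For Pauli basis measurements its worst-case size is well understood: about $10^N$ copies are necessary and sufficient to make its trace norm small [1]. Much less is known about which random matrix it resembles.

Zhu and Englert [2] used the semicircle law to predict trace distances. Knips et al. [3] derived that law for Pauli tomography of the maximally mixed state, and Ref. [4] studied covariant measurements. Keenan, Goold and Nico-Katz [5] proposed a general correspondence between Pauli tomography errors and the GUE, and asked which functions of the spectrum it covers. They also observed that the spectrum for the GHZ state is visibly not a semicircle.

The eigenvalue density of a random matrix depends on the model. Its universality class is determined by the statistics of neighbouring levels. We show that these are GUE statistics for the standard qubit-wise commuting (QWC) protocol in each of the following cases:

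- $\rho=(1-p)\sigma+p\,\mathbb I/D$, where $\sigma$ is arbitrary and $p\ge(3/4)^N$;
- $\rho$ is the GHZ state;
- $\rho$ is a Haar-random pure state.

If the settings are drawn at random, as for classical shadows [6], we also cover all fully separable states. We treat linear inversion, either in the Gaussian model of Ref. [5] or with at least $2^{7N}$ shots per setting, and our statistics are averaged over the spectrum. We do not cover every noiseless state.

The usual universality theorems do not reach these matrices. The theory of correlated matrices [7] assumes a covariance bounded below by a constant multiple of the GUE covariance. Dyson Brownian motion [8] needs a regular density and a GUE component whose entries exceed the level spacing. Tomography errors have no such component, even for the maximally mixed state. For other random sums of Pauli or Majorana strings there are results on the density, the edges and delocalization [9].

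Our method is to add the missing Gaussian directions and to show that this hardly moves the eigenvalues. For band matrices, a related step is justified by first proving that the eigenvectors are ergodic [10]. Here the main estimate holds for *all* orthonormal bases. Viewed as bipartite vectors, the low-variance directions are either highly entangled or have atypical marginals, whereas a matrix $|u\rangle\langle v|$ is a product vector. We therefore need no local law for $\Delta\rho$ and no knowledge of its density.

Section II sets up the protocols. Section III proves the general criterion, and Section IV verifies it for tomography. Section V contains the main result, Theorem 9. The Appendix treats the GUE with an arbitrary additive deformation.

## II. Motivation

A shot consists of a setting $s\in\{X,Y,Z\}^N$ and an outcome $x\in\{\pm1\}^N$, which has probability $p_\rho(x|s)$. With $n=3^NS$ shots, put

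$$F=\bigotimes_{j=1}^N(\mathbb I+3x_js_j),\qquad \rho'=\frac1{nD}\sum_{\text{shots}}F,\qquad H=D\sqrt{\frac n{10^N}}\;\Delta\rho .$$

In the **QWC protocol** each setting is used exactly $S$ times, and $\rho'$ is the estimator of Ref. [5]. In the **randomized protocol** the settings are independent and uniform. Since $\operatorname{Tr}F^2=20^N$, we have $\mathbb E\operatorname{Tr}H^2\le D$.

A *covariance* is a positive semidefinite operator $\Sigma$ on the real space of Hermitian matrices, with inner product $\operatorname{Tr}AB$. We extend it complex-linearly and write $\Sigma(A)$ for its quadratic form. The covariance of $H$ is $\Sigma(A)=\mathbb E|\operatorname{Tr}HA|^2$, and it does not depend on $S$. By $S=\infty$ we mean the centred Gaussian matrix with this covariance. The letter $G$ denotes the GUE with covariance $1$, so that $\mathbb E|G_{xy}|^2=1$.

Let $c_P=\operatorname{Tr}\rho P$, and let $w(P)$ be the weight of the Pauli string $P$. Write $P|s$ if $P$ agrees with $s$ on its support. The mean of $F$ in setting $s$ is $\bar F_s=\sum_{P|s}3^{w(P)}c_PP$. For a uniform setting, define

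$$M_\rho(A)=10^{-N}\,\mathbb E|\operatorname{Tr}FA|^2,\qquad \bar M_\rho(A)=10^{-N}\,\mathbb E|\operatorname{Tr}\bar F_sA|^2 .$$

Then $\Sigma^{\rm QWC}=M_\rho-\bar M_\rho$, while $\Sigma^{\rm rand}$ is $M_\rho$ minus an operator of rank one. The law of total variance gives $\Sigma^{\rm rand}\ge\Sigma^{\rm QWC}$.

For the maximally mixed state, $M_0:=M_{\mathbb I/D}$ is diagonal in the Pauli basis:

$$M_0P=3^{w(P)}5^{-N}P. \tag{1}$$

Its lowest eigenvalues are of order $5^{-N}$, exponentially below the squared level spacing $4^{-N}$. This is the obstruction mentioned in the introduction.

We write $\lambda_1\le\dots\le\lambda_D$ for eigenvalues and $g_i=\lambda_{i+1}-\lambda_i$ for gaps. Let $(\zeta_j)_{j\in\mathbb Z}$ be the gaps of the sine process, the bulk limit of the GUE, under its Palm measure. This sequence is stationary and ergodic [11].

**Definition.** A sequence of random matrices has **GUE gaps** if, for every $m$ and every bounded continuous $f:(0,\infty)^m\to\mathbb R$ invariant under common rescaling of its arguments,

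$$\frac1D\sum_{i=1}^{D-m}f(g_i,\dots,g_{i+m-1})\longrightarrow \mathbb E f(\zeta_1,\dots,\zeta_m)\quad\text{in probability}. \tag{2}$$

Terms containing a zero gap are set to zero.

This covers gap ratios, and gaps divided by the mean of any fixed number of neighbouring gaps. Bounded Lipschitz functions determine weak convergence, so it suffices to prove (2) for $f$ that is Lipschitz in the logarithms of the gaps.

Throughout, a property holds for **most** indices of a set if the expected number of exceptions is $o(D)$. Constants $C$ do not depend on $D$, which is taken large.

## III. Gaussian matrices with missing directions

Fix $0<\kappa\le1/100$ and put

$$k=\lceil D^\kappa\rceil,\qquad d_i=\lambda_{i+k}-\lambda_{i-k}.$$

We ignore the $O(k)$ indices nearest the ends of the spectrum.

We begin with the case in which no direction is missing. The proof, given in the Appendix, uses the standard contour method [12–14], arranged so that no regularity of $V$ is needed.

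**Theorem 1.** Fix $C_0$ and $L$, and let $V$ be Hermitian with $\|V\|\le D^{C_0}$. Call an index $i$ of $V+G$ *dense* if $d_i\le2k^{-4}$. Uniformly in $V$:

1. For every bounded, continuous, scale-invariant $\Phi\ge0$,
$$\mathbb E\sum_{i\text{ dense}}\Phi(g_i,\dots,g_{i+L-1})\le D\big(\mathbb E\Phi(\zeta_1,\dots,\zeta_L)+o(1)\big).$$
2. Most dense indices satisfy $g_i,\dots,g_{i+L-1}\ge d_i/k^2$.

The next lemma places test energies on both sides of an eigenvalue. It holds for every spectrum.

**Lemma 2.** Let $r>0$ and $J^+=\{j:\lambda_{j+2k}-\lambda_{j-2k}\ge r\}$. For all but $O(D\log D/k)$ indices $j\in J^+$ there are energies $E_j^-<\lambda_j<E_j^+$, within $r/k^3$ of $\lambda_j$, such that

$$|\lambda_l-E_j^\pm|\ge\frac{(1+|l-j|)\,r}{8k^7}\quad\text{for all }l. \tag{3}$$

*Proof.* Let $m\le D$ be $k^2$ times a power of two. Call $j\in J^+$ bad if $j+m\le D$ and $\lambda_{j+m}-\lambda_j<mr/k^2$.

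In an interval of at most $m/2$ indices, let $j$ be the first bad one. Each $j'\in J^+$ in the interval with $j'\ge j+2k$ has its window $[j'-2k,j'+2k]$ inside $[j,j+m]$. A gap lies in at most $4k$ windows, so there are at most $4m/k$ such $j'$. The interval therefore contains at most $4m/k+2k\le6m/k$ bad indices.

Discard the bad indices for all $m$, and do the same towards the left. This removes $O(D\log D/k)$ indices. The remaining ones satisfy

$$|\lambda_l-\lambda_j|\ge|l-j|\,r/(2k^2)\quad\text{whenever }|l-j|\ge k^2 .$$

In particular, $(\lambda_j,\lambda_j+r/k^3)$ contains fewer than $k^2$ eigenvalues. It thus contains a point $E_j^+$ at distance at least $r/(2k^5)$ from the spectrum. These two bounds give (3). The point $E_j^-$ is chosen in the same way. ∎

For a covariance $\Gamma$, define

$$[\Gamma]=\sup\ \frac1D\sum_{i=1}^D\Gamma\big(|u_i\rangle\langle v_i|\big),$$

where the supremum is over all pairs of orthonormal bases $(u_i)$ and $(v_i)$.

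We call a sequence of covariances $\Sigma$ **admissible** if there are a fixed $\varepsilon\in(0,1)$, covariances $\Gamma$, and deterministic orthonormal bases $(e_x)$ such that

$$\Sigma+\Gamma\ge\tau\Pi,\qquad[\Gamma]\le\tau D^{-\varepsilon},\qquad\tau=D^{-2+\varepsilon}. \tag{4}$$

Here $\Pi$ is the projection that deletes the diagonal of a matrix in the basis $(e_x)$.

**Theorem 3.** Let $H=V+Y$, where $V$ is deterministic and Hermitian, and $Y$ is a centred Gaussian Hermitian matrix with admissible covariance. If $\mathbb E\operatorname{Tr}H^2\le D$, then $H$ has GUE gaps. Moreover, most of its gaps are at least $D^{-3+\varepsilon/4}$.

*Proof.* Take $\kappa=\varepsilon/100$. We sort the indices by their local spacing. For each class we add the missing noise at a strength adapted to that spacing, and then apply Theorem 1.

*Step 1: the lower bound on gaps.* Let $u_i$ be the eigenvectors of $H$, and let $T_i(H)=\lambda_{i+1}+\dots+\lambda_D$. This function is convex and 1-Lipschitz in trace norm. Let $Y'$ be an independent copy of $Y$, with expectation $\mathbb E'$, and put $t=D^{-2}$. The matrix $H+tY'$ has the law of $V+\sqrt{1+t^2}\,Y$, so

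$$\mathbb E\,T_i(H+tY')-\mathbb E\,T_i(H)\le t^2\,\mathbb E\|Y\|_{\rm Tr}\le t^2D. \tag{5}$$

In Ky Fan's maximum principle, use $u_{i+2},\dots,u_D$ together with the best vector in the span of $u_i$ and $u_{i+1}$. The top eigenvalue of a $2\times2$ Hermitian matrix is at least its mean diagonal entry plus the modulus of its off-diagonal entry. Together with Jensen's inequality this gives

$$\mathbb E'T_i(H+tY')-T_i(H)\ge\big(t\,\mathbb E'|\langle u_i|Y'|u_{i+1}\rangle|-g_i/2\big)_+ . \tag{6}$$

Put $A_i=|u_i\rangle\langle u_{i+1}|$. Its diagonal entries in the basis $(e_x)$ sum to zero, and their moduli sum to at most one. Each modulus is therefore at most $1/2$, and $\|\Pi A_i\|_F^2\ge1/2$.

By (4), all but $4D^{1-\varepsilon}$ indices have $\Gamma(A_i)\le\tau/4$, and hence $\Sigma(A_i)\ge\tau/4$. If such an index has $g_i<D^{-3+\varepsilon/4}$, the right side of (6) is at least $t\sqrt\tau/C$. By (5), this event has probability at most $CtD/\sqrt\tau=CD^{-\varepsilon/2}$.

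*Step 2: classes of indices.* Most eigenvalues lie in $[-\log D,\log D]$. The $d_i$ whose windows lie in this interval sum to at most $4k\log D$. With Step 1, most indices therefore have $D^{-3}\le d_i\le D^{-1+2\kappa}$. They are covered by at most $3/\kappa$ classes

$$J_r=\{i:r\le d_i\le kr\},\qquad r=D^{-3}k^l\le D^{-1+2\kappa},\quad l=0,1,\dots$$

Fix one class and an integer $L$. Put

$$\tau_1=r^2k^{36}\le\tau,\qquad\tau_2=r^2k^{10}.$$

Let $X_1$ and $X_2$ be centred Gaussian matrices, independent of each other and of $H$, with covariances $(\tau_1/\tau)\Gamma$ and $\tau_2(1-\Pi)$. Put $H_1=H+X_1$ and $H_2=H_1+X_2$. By (4),

$$H_1\overset d=V_1+\sqrt{\tau_1}\,\Pi G,\qquad H_2\overset d=V_2+\sqrt{\tau_2}\,G, \tag{7}$$

where $V_1$ and $V_2$ are independent of $G$. The second moments of all these matrices are polynomial in $D$. Hence $\|V_2\|/\sqrt{\tau_2}\le D^{C_0}$ with probability $1-o(1)$, for a fixed $C_0$.

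*Step 3: adding $X_1$.* Condition on $H$ and apply Lemma 2. For a test energy $E=E_j^\pm$ put $W=|H-E|^{-1/2}$. Then

$$\mathbb E\|WX_1W\|_F^2=\sum_{l,l'}\frac{\mathbb E|\langle u_l|X_1|u_{l'}\rangle|^2}{|\lambda_l-E|\,|\lambda_{l'}-E|}.$$

Insert (3), and sum over $j$ with $l-j$ and $l'-j$ held fixed. By the definition of $[\Gamma]$, the numerators sum to at most $D\tau_1D^{-\varepsilon}$. The total over all test energies is thus at most

$$Ck^{14}r^{-2}(\log D)^2\,\tau_1D^{1-\varepsilon}=Ck^{50}D^{1-\varepsilon}(\log D)^2=o(D).$$

Most $j\in J^+$ are therefore *stable*, meaning that $\|WX_1W\|\le1/2$ at both test energies. For a stable index, the matrix

$$H+aX_1-E=W^{-1}\big(\operatorname{sgn}(H-E)+aWX_1W\big)W^{-1}$$

is invertible for $0\le a\le1$. No eigenvalue crosses $E$, which is the Birman–Schwinger argument, and so $\lambda_j(H_1)\in(E_j^-,E_j^+)$. The same formula and (3) give

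$$\|(H_1-E)^{-1}\|\le Ck^7/r,\qquad\operatorname{Tr}|H_1-E|^{-1}\le Ck^7(\log D)/r. \tag{8}$$

If $i\in J_r$, the indices

$$j\in\{i-k,\ i+k,\ i,\ i+1,\dots,i+L\} \tag{9}$$

lie in $J^+$. For most $i\in J_r$ they are all stable. In that case at least $2k+1$ eigenvalues of $H_1$ lie within $2kr$ of each of their test energies.

*Step 4: adding $X_2$.* We use the Schur complement argument for delocalization [15]. Delete row and column $x$ of $H_1$ in the basis $(e_x)$. Let $\mu_l$ be the ordered eigenvalues of this minor, and let $\xi_l$ be the coordinates of the deleted column in its eigenbasis.

By (7), given $V_1$ and the minor, the $\xi_l$ are independent complex Gaussians of variance $\tau_1$, with some means. Hence, with probability $1-o(1)$, any $k$ consecutive values $|\xi_l|^2$ sum to at least $\tau_1$, for every $x$.

Work on this event. Let $E$ be a test energy of an index in (9), where all those indices are stable. By interlacing, at least $k$ of the $\mu_l$ lie within $2kr$ of $E$. For $\eta\ge2kr$, the Schur formula gives

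$$|(H_1-E-i\eta)^{-1}_{xx}|\le\Big(\sum_l\frac{\eta\,|\xi_l|^2}{(\mu_l-E)^2+\eta^2}\Big)^{-1}\le\frac{2\eta}{\tau_1}.$$

The spectral measure of $e_x$ therefore gives mass at most $\min(1,4\eta^2/\tau_1)$ to $[E-\eta,E+\eta]$. Sum over dyadic $\eta$, using (8) on the innermost interval:

$$(|H_1-E|^{-1})_{xx}\le Ck^9r/\tau_1+C/\sqrt{\tau_1}\le C/\sqrt{\tau_1}.$$

With $W_1=|H_1-E|^{-1/2}$, the trace bound in (8) now gives

$$\mathbb E_{X_2}\|W_1X_2W_1\|_F^2=\tau_2\sum_x(|H_1-E|^{-1})_{xx}^2\le\frac{C\tau_2k^7\log D}{r\sqrt{\tau_1}}=\frac{C\log D}k .$$

With probability $1-o(1)$, no eigenvalue crosses $E$ when $X_2$ is added. Thus, for most $i\in J_r$,

$$|\lambda_j(H_2)-\lambda_j(H)|\le r/k^3\quad\text{for all }j\text{ in (9)}. \tag{10}$$

*Step 5: conclusion.* An index satisfying (10) has $r/2\le d_i(H_2)\le2kr$, so it is dense for $H_2/\sqrt{\tau_2}$. Apply Theorem 1 conditionally on $V_2$. By its second part, for most such indices the next $L$ gaps of $H_2$ are at least $r/(2k^2)$. By (10), they agree with those of $H$ up to factors $1+O(1/k)$.

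Let $\Phi\ge0$ be bounded, scale invariant, and Lipschitz in the logarithms of the gaps. The first part of Theorem 1, summed over the classes, yields

$$\limsup_{D\to\infty}\frac1D\,\mathbb E\sum_i\Phi\big(g_i(H),\dots,g_{i+L-1}(H)\big)\le\frac3\kappa\,\mathbb E\Phi(\zeta_1,\dots,\zeta_L). \tag{11}$$

Given a test function $f$ for (2) that is Lipschitz in the same sense, take $L=q+m-1$ and

$$\Phi(y_1,\dots,y_L)=\Big|\frac1q\sum_{l=1}^qf(y_l,\dots,y_{l+m-1})-\mathbb Ef(\zeta_1,\dots,\zeta_m)\Big| .$$

By the triangle inequality, the left side of (11) bounds the limiting $L^1$ error in (2). By ergodicity, the right side tends to zero as $q\to\infty$. ∎

## IV. The missing directions of the reconstruction error

Let $Q$ be the orthogonal projection of $2\times2$ matrices onto multiples of the identity. The following standard bound limits how much of a rank-one matrix can lie on Pauli strings of low weight.

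**Lemma 4.** For $a,b\ge0$ and $A=|u\rangle\langle v|$,

$$(a+bQ)^{\otimes N}(A)\le(a+b/2)^N\|u\|^2\|v\|^2 .$$

*Proof.* Expand the tensor product. The projection that acts as $Q$ on a set $T$ of qubits has quadratic form $2^{-|T|}\|\operatorname{Tr}_TA\|_F^2$, which is at most $2^{-|T|}\|A\|_{\rm Tr}^2$. ∎

This already gives a statement about arbitrary Hamiltonians with weak Pauli noise.

**Corollary 5.** Fix $c\in(0,1/2)$. Let $H=V+\sum_Py_PP$, with $V$ deterministic and Hermitian, independent centred Gaussians $y_P$, and $\mathbb E\operatorname{Tr}H^2\le D$. If $\operatorname{var}y_P\ge D^{-3+c}$ whenever $w(P)\ge(1/2-c)N$, then $H$ has GUE gaps.

*Proof.* For $s>0$, the projection $\Pi_{\rm low}$ onto the remaining strings is at most

$$e^{s(1/2-c)N}\big(e^{-s}+(1-e^{-s})Q\big)^{\otimes N}.$$

Lemma 4 gives $[\Pi_{\rm low}]\le(e^{-sc}\cosh(s/2))^N$, which decays exponentially for small $s$. Take $\Gamma=\tau\Pi_{\rm low}$ in (4), with $\varepsilon$ small. ∎

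Tomographic covariances are usually not diagonal in the Pauli basis. For them we use the *deficiency*

$$\delta(M)=\big[\tau(\tau+M)^{-1}\big],\qquad\tau=D^{-2+\varepsilon}.$$

The covariance $\Gamma=\tau^2(\tau+M)^{-1}$ satisfies $M+\Gamma\ge\tau$. Hence $M$ is admissible whenever $\delta(M)\le D^{-\varepsilon}$. We need four elementary properties.

- **(D1)** $\delta$ is decreasing and convex, because inversion is operator decreasing and operator convex.
- **(D2)** $\delta(\theta M)\le\delta(M)/\theta$ for $0<\theta\le1$.
- **(D3)** $\delta(M)\le\tau^s[M^{-s}]$ for $0<s\le1$ and invertible $M$.
- **(D4)** If $B\ge0$ has rank $q$, then $\delta(M)\le\delta(M+B)+q/D$.

For (D4), note that the two operators differ by a positive contraction of rank at most $q$, and that the matrices $|u_i\rangle\langle v_i|$ are orthonormal.

**Lemma 6.** There is an absolute $\varepsilon\in(0,1/4)$ such that

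$$\delta\big((3/4)^NM_0\big)\le D^{-2\varepsilon},\qquad \delta(M_\rho)\le D^{-2\varepsilon}\ \text{ for every fully separable }\rho .$$

*Proof.* By (1), $M_0^{-s}=5^{sN}\big(3^{-s}+(1-3^{-s})Q\big)^{\otimes N}$. Property (D3) and Lemma 4 give

$$\delta\big((3/4)^NM_0\big)\le D^{\varepsilon s}\Big((5/3)^s\,\frac{1+3^{-s}}2\Big)^N. \tag{12}$$

Since $5/3<\sqrt3$, the base is less than one for small $s>0$.

For the second bound, $M_\rho$ is linear in $\rho$, so by (D1) we may take $\rho$ to be a pure product state. Then $M_\rho=5^{-N}\bigotimes_jm_{b_j}$, where $b_j$ is the $j$th Bloch vector and, in the normalized Pauli basis,

$$m_b=\begin{pmatrix}1&b^{\mathsf T}\\ b&3\,\mathbb I_3\end{pmatrix}. \tag{13}$$

Local unitaries rotate the $b_j$ and preserve $[\,\cdot\,]$. We may thus assume that every $b_j$ points along $Z$, and we write $m$ for the common matrix (13).

Let $K$ be the map $A\mapsto(ZA+AZ)/2$. On the span of $\mathbb I$ and $Z$ we have $m=2+(K+1-2Q)$, and the bracket squares to $2$. On this span, therefore,

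$$\log m=\log\sqrt2+\beta(K+1-2Q),\qquad\beta=\frac{\log(1+\sqrt2)}{\sqrt2}<0.63 .$$

On the span of $X$ and $Y$ we have $K=Q=0$ and $\log m=\log3>\log\sqrt2+\beta$. Thus $\log m-\beta K\ge\log\sqrt2+\beta(1-2Q)$. For small $s>0$ it follows that

$$e^{s\beta K/2}m^{-s}e^{s\beta K/2}\le1-s\log\sqrt2-s\beta(1-2Q)+Cs^2 .$$

The right side has the form $a+bQ$, with $a,b\ge0$ and $a+b/2=1-s\log\sqrt2+Cs^2$.

Put $\omega=(e^{-s\beta Z/2})^{\otimes N}$. The map $(e^{-s\beta K/2})^{\otimes N}$ sends $A$ to $\omega^{1/2}A\,\omega^{1/2}$, so it preserves rank one. Lemma 4 gives

$$(m^{-s})^{\otimes N}\big(|u\rangle\langle v|\big)\le(a+b/2)^N\langle u|\omega|u\rangle\langle v|\omega|v\rangle .$$

By Cauchy–Schwarz, the average of the last two factors over a pair of orthonormal bases is at most $\operatorname{Tr}\omega^2/D=\cosh^N(s\beta)$. By (D3),

$$\delta(M_\rho)\le D^{\varepsilon s}\Big(\Big(\frac5{4\sqrt2}\Big)^se^{Cs^2}\Big)^N. \tag{14}$$

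Since $5/4<\sqrt2$, this base is also less than one for small $s$. Fix such an $s$ in (12) and (14), and then take $\varepsilon$ small. ∎

We keep this $\varepsilon$ from now on.

### A. Randomized protocol

Let $\tilde\rho$ be obtained from $\rho$ by replacing $h$ of its qubits with maximally mixed ones. Then

$$M_\rho\ge(1-3^{-1/2})^h\,M_{\tilde\rho}. \tag{15}$$

To see this for $h=1$, condition on the settings and outcomes of all other qubits. The remaining qubit has some Bloch vector $b$, and it contributes the tensor factor $m_b/5$. The matrix $m_0^{-1/2}m_bm_0^{-1/2}$ has eigenvalues $1,1,1\pm|b|/\sqrt3$, so $m_b\ge(1-3^{-1/2})m_0$. Averaging and iterating proves (15).

**Theorem 7.** Suppose that $\rho$ becomes fully separable when $o(N)$ of its qubits are traced out. Then $\delta(M_\rho)\le D^{-2\varepsilon+o(1)}$, and $\Sigma^{\rm rand}$ is admissible.

*Proof.* Combine (15), Lemma 6, (D1) and (D2). The difference $M_\rho-\Sigma^{\rm rand}$ has rank one, so (D4) gives the second claim. ∎

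### B. QWC protocol

Here the subtracted term $\bar M_\rho$ can have rank as large as $3^N$, and it needs separate arguments.

**Theorem 8.** The covariance $\Sigma^{\rm QWC}$, and hence also $\Sigma^{\rm rand}$, is admissible in each of the following cases:

- (a) $p_\rho(x|s)\ge(3/8)^N$ for all $s$ and $x$;
- (b) $\rho$ is the GHZ state;
- (c) $\rho$ lies in a certain set of pure states whose Haar measure tends to one.

*Proof.* (a) Each outcome distribution dominates $(3/4)^N$ times the uniform one. The same domination holds for variances, because $\operatorname{var}f=\min_a\mathbb E|f-a|^2$. Hence $\Sigma^{\rm QWC}\ge(3/4)^N(M_0-\bar M_{\mathbb I/D})$. The operator $\bar M_{\mathbb I/D}$ has rank one, so Lemma 6, (D1) and (D4) apply.

(b) The GHZ state becomes fully separable when one qubit is traced out. By Theorem 7, $\Gamma=\tau^2(\tau+M_\rho)^{-1}$ satisfies $[\Gamma]\le\tau D^{-\varepsilon}$.

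Let $(e_x)$ be the joint eigenbasis of the stabilizer group. Conjugation by a stabilizer preserves the law of $F$, so it commutes with $M_\rho$. The average of these conjugations is $1-\Pi$. Thus $M_\rho$ and $\Gamma$ commute with $\Pi$.

Each $\bar F_s$ is a linear combination of stabilizers, so $\bar M_\rho\Pi=0$. It follows that $\Sigma^{\rm QWC}$ commutes with $\Pi$ and equals $M_\rho$ on its range. Therefore

$$\Sigma^{\rm QWC}+\Gamma\ge\Pi(M_\rho+\Gamma)\Pi\ge\tau\Pi .$$

(c) Put $h=\lceil2\log_2N\rceil$. An outcome on the first $N-h$ qubits corresponds to a projection of rank $2^h\ge N^2$. For a Haar-random state, its probability falls below half its mean with probability at most $e^{-N^2/C}$. By Lévy's lemma, for $P\ne\mathbb I$ the event $|c_P|>N/\sqrt D$ has probability at most $2e^{-N^2/C}$. A union bound excludes all these events with probability $1-o(1)$.

On the remaining set, replacing the last $h$ qubits gives $M_{\tilde\rho}\ge M_0/2$. By (15), $M_\rho\ge N^{-3}M_0$. In the Pauli basis,

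$$M_0^{-1/2}\bar M_\rho M_0^{-1/2}=R\,B_1^{\otimes N}R,\qquad B_1=\tfrac13\sum_{\sigma=X,Y,Z}(\mathbf e_{\mathbb I}+\sqrt3\,\mathbf e_\sigma)(\mathbf e_{\mathbb I}+\sqrt3\,\mathbf e_\sigma)^{\mathsf T},$$

where $R=\operatorname{diag}(c_P)$ and the $\mathbf e$'s are the coordinate vectors of $\mathbb R^4$. The eigenvalues of $B_1$ are $2,1,1,0$. The nonzero eigenvalues of $B_1^{\otimes N}$ are therefore $2^{N-j}$, with multiplicity $2^j\binom Nj$.

Setting the entry $c_{\mathbb I}$ of $R$ to zero changes $RB_1^{\otimes N}R$ by rank at most two, and makes $\|R\|^2\le N^2/D$. Hence at most

$$2+\sum_{j\le6\log_2N}2^j\binom Nj=D^{o(1)}$$

eigenvalues of $RB_1^{\otimes N}R$ exceed $N^{-4}$. It follows that $\Sigma^{\rm QWC}+B\ge N^{-4}M_0$ for some $B\ge0$ of rank $D^{o(1)}$. Lemma 6, (D1), (D2) and (D4) complete the proof. ∎

## V. Results

### A. Level statistics of tomography errors

**Theorem 9.** Let $N\to\infty$, with $S\ge2^{7N}$ or $S=\infty$. For both the QWC and the randomized protocol, the error matrix has GUE gaps in each of the following cases:

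- (a) Every outcome has probability $p_\rho(x|s)\ge(3/8)^N$. This includes $\rho=(1-p)\sigma+p\,\mathbb I/D$ for arbitrary states $\sigma$ and $p\ge(3/4)^N$.
- (b) $\rho$ is the GHZ state.
- (c) $\rho$ is a Haar-random pure state. The probability in (2) then includes the choice of $\rho$.

For the randomized protocol, the conclusion also holds if $\rho$ becomes fully separable when $o(N)$ qubits are traced out.

*Proof.* For $S=\infty$, combine Theorems 3, 7 and 8.

For finite $S$ we use Zhai's theorem [16]. It states that the normalized sum of $q$ independent, identically distributed, centred vectors in $\mathbb R^d$, each of norm at most $b$, is within Wasserstein-2 distance $5\sqrt d\,b(1+\log q)/\sqrt q$ of the Gaussian with the same covariance.

Each centred matrix $10^{-N/2}(F-\mathbb EF)$ has Frobenius norm at most $2\sqrt D$. For the QWC protocol, apply the theorem independently to each setting, with $d=D$ and $q=S$. The coupling errors are independent and centred, so their second moments add. For the randomized protocol, apply it once, with $d=D^2$ and $q=n$.

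In both cases we obtain a coupling of $H$ with its Gaussian version $H_\infty$. By the Hoffman–Wielandt inequality,

$$\frac1D\,\mathbb E\sum_i|\lambda_i(H)-\lambda_i(H_\infty)|^2\le\frac{CD(\log S)^2}S\le CD^{-6}(\log D)^2 .$$

Most eigenvalues thus move by less than $D^{-3+\varepsilon/8}$. By Theorem 3, most gaps of $H_\infty$ are at least $D^{-3+\varepsilon/4}$. Hence most gaps of $H$ and $H_\infty$ agree up to a factor $1+o(1)$, and (2) carries over to $H$. ∎

### B. Comparison with the semicircle prediction

Substituting the GUE for the whole QWC error matrix predicts $\mathbb E\|\Delta\rho\|_{\rm Tr}\sim\frac8{3\pi}\sqrt{10^N/n}$ [5]. Theorem 9 covers states for which this fails.

**Proposition 10.** For the GHZ state, either protocol and every $S$,

$$\frac1D\,\mathbb E\operatorname{Tr}H^2\ge1-(3/5)^N,\qquad\frac1D\,\mathbb E\|H\|_{\rm Tr}\le2\theta^N,\qquad\theta=\frac{\sqrt3+\sqrt2}{\sqrt{10}}<0.995 .$$

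In particular, $\mathbb E\|\Delta\rho\|_{\rm Tr}\le2\theta^N\sqrt{10^N/n}$ for finite $S$.

*Proof.* The first quantity is at least $1-10^{-N}\sum_P3^{w(P)}c_P^2$, and $\sum_Pc_P^2=D$.

For the second, $\mathbb EH^2\le10^{-N}\mathbb EF^2$, and $F^2=\bigotimes_j(10+6x_js_j)$. The map $\rho\mapsto\mathbb EF^2$ is linear and positive, and $\rho\le|0\rangle\langle0|^{\otimes N}+|1\rangle\langle1|^{\otimes N}$. Hence

$$\mathbb EH^2\le(\mathbb I+Z/5)^{\otimes N}+(\mathbb I-Z/5)^{\otimes N}.$$

The function $A\mapsto\operatorname{Tr}\sqrt A$ is concave, increasing and subadditive on positive matrices. This gives $\mathbb E\|H\|_{\rm Tr}\le2(\sqrt{6/5}+\sqrt{4/5})^N=2D\theta^N$. ∎

When normalized to unit variance, the GHZ error spectrum therefore concentrates at zero, while its gaps retain GUE statistics. Since $\theta$ is close to one, the bound is consistent with the numerical agreement reported in Ref. [5] for small systems.

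### C. Other directions

We have not proved Theorem 9 for every state. For the randomized protocol it would suffice to show that $\delta(M_\rho)\le D^{-2\varepsilon}$ for all pure $\rho$ and some fixed $\varepsilon>0$. This is a deterministic inequality, which Lemma 6 establishes for product states.

The threshold $S\ge2^{7N}$ comes from a general Gaussian coupling and a crude lower bound on the gaps. It is far above the $(10/3)^N$ shots per setting at which the trace error becomes small, and we do not treat that regime. Statistics at a prescribed energy, or at the spectral edge, would require information about the density that our proof avoids.

## VI. Conclusions

In the Gaussian model and at high shot count, Pauli tomography errors have GUE level spacings for a family of states that comes exponentially close to every state. The same is true for the GHZ state and for typical pure states. This part of the correspondence proposed in Ref. [5] survives even where the semicircle prediction fails. The reason is Theorem 3: a Gaussian matrix may lack many directions, provided that rank-one matrices built from any orthonormal bases have little weight on them.

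## Appendix: Proof of Theorem 1

Let $a_1,\dots,a_D$ be the eigenvalues of $V$, and put $\Psi(z)=z+\sum_j(z-a_j)^{-1}$. We use three published facts.

**Free convolution** [13]. Define

$$v(u)=\inf\Big\{v\ge0:\sum_j|u+iv-a_j|^{-2}\le1\Big\}.$$

The map $u\mapsto x=\Psi(u+iv(u))$ is an increasing homeomorphism of $\mathbb R$. We regard $u$, $v$ and $z=u+iv$ as functions of $x$. The free convolution approximating the spectrum of $V+G$, normalized to have mass $D$, is $\nu(dx)=v(x)\,dx/\pi$.

**Rigidity for arbitrary $V$** [17, Sec. 3]. Let $\gamma_i$ be the least point at which the distribution function of $\nu$ reaches $i$, and let it be $\pm\infty$ for $i$ out of range. With probability $1-o(1)$, uniformly in $V$,

$$\gamma_{i-\lfloor k/2\rfloor}-D^{-10}\le\lambda_i\le\gamma_{i+\lfloor k/2\rfloor}+D^{-10}\quad\text{for all }i. \tag{16}$$

The cited result concerns Dyson Brownian motion with arbitrary bounded initial data, up to time $(\log D)^{-2}$. It has a polylogarithmic error in the index and an arbitrary inverse-polynomial additive error. Dividing $V+G$ by a fixed power of $D$ puts us in that setting.

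**Correlation kernel** [12]. The eigenvalues of $V+G$ form a determinantal process with kernel

$$\mathcal K(x,y)=\frac1{(2\pi i)^2}\int dz\oint dw\;\frac{e^{(z-y)^2/2-(w-x)^2/2}}{z-w}\prod_j\frac{z-a_j}{w-a_j}. \tag{17}$$

The $w$ contour surrounds all $a_j$ counterclockwise, and the $z$ contour is an upward vertical line to its right.

### 1. Regular points

Where $v>0$, the numbers $p_j=|z-a_j|^{-2}$ sum to one. Put $\vartheta_j=\arg(z-a_j)$ and $\alpha=\sum_jp_j\sin^2\vartheta_j$. Then $\Psi'(z)=1-\sum_jp_je^{-2i\vartheta_j}$, so

$$\operatorname{Re}\Psi'=2\alpha,\qquad|\Psi'-1|\le1,\qquad\frac12\le\frac{du}{dx}=\operatorname{Re}\frac1{\Psi'}\le\frac1{2\alpha}. \tag{18}$$

If $\alpha\le\eta$, the indices with $\sin^2\vartheta_j\le2\eta$ carry $p$-weight at least $1/2$. Since $vp_j=\sin\vartheta_j/|z-a_j|$ and $|z-a_j|\ge1$, we get

$$v\le2\sqrt{2\eta}\,\sum_j\frac1{\max(1,|u-a_j|)}.$$

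The range of $u$ with $v>0$ is polynomial in $D$, and $dx\le2\,du$. Integration gives

$$\nu\{\alpha\le\eta\}\le C\sqrt\eta\,D\log D. \tag{19}$$

Call $x_0$ **regular** if the corresponding values satisfy $v_0\ge k^2$ and $\alpha_0\ge k^{-1/10}$. In the disc $|z-z_0|\le\alpha_0v_0/16$ we have $|\Psi''|\le16/v_0$, and so $\operatorname{Re}\Psi'\ge\alpha_0$. Since $dz/dx=1/\Psi'$, the curve $z(x)$ stays in this disc for $|x-x_0|\le\alpha_0^2v_0/16$. In particular,

$$v(x)\ge v_0/2,\qquad\alpha(x)\ge\alpha_0/2\qquad\text{for }|x-x_0|\le k. \tag{20}$$

### 2. The kernel near a regular point

Fix $R$, and let $|x-x_0|,|y-x_0|\le R/v_0$ with $x_0$ regular. As in Ref. [14], take the $w$ contour to be the graph of $v(u)$ together with its reflection, and move the $z$ contour to $\operatorname{Re}z=u_0$. The contours now cross at $z_0$ and $\bar z_0$. Put

$$\phi(z)=\tfrac12\operatorname{Re}(z-x_0)^2+\sum_j\log|z-a_j| .$$

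Remove from (17) the factor $e^{h(y)-h(x)}$, where $h(y)=(y-x_0)^2/2-(u_0-x_0)(y-x_0)$. This leaves all correlation functions unchanged. The residue at $z=w$ then gives

$$\mathcal K(x,y)=\frac{\sin v_0(x-y)}{\pi(x-y)}+\mathcal E,\qquad|\mathcal E|\le\iint\frac{e^{\phi(z)-\phi(w)+R|\operatorname{Re}w-u_0|/v_0}}{|z-w|}\,|dz|\,|dw|. \tag{21}$$

On the vertical line, for $t>0$,

$$\frac d{dt}\phi(u_0+it)=t\,(v_0^2-t^2)\sum_j\frac{p_j}{(u_0-a_j)^2+t^2},$$

with $p_j$ evaluated at $z_0$. The sum is at least $\alpha_0/\max(t,v_0)^2$. Integration gives

$$\phi(u_0\pm it)-\phi(z_0)\le-\alpha_0(t-v_0)^2/4 .$$

On the $w$ contour, $d\phi/du=\Psi(w)-x_0$, which is real and increasing in $u$. For $|u-u_0|\le k/2$, equations (18) and (20) give $|\Psi(w)-x_0|\ge\alpha_0|u-u_0|$ and $|dw/du|\le2/\alpha_0$. Along the whole contour, therefore,

$$\phi(w)-\phi(z_0)\ge\tfrac12\alpha_0|u-u_0|\min(|u-u_0|,k/2).$$

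For fixed $w$, the integral of $e^{\phi(z)-\phi(z_0)}/|z-w|$ over the vertical line is at most $C\big(\alpha_0^{-1/2}+\log_+(1/|u-u_0|)\big)$. The part $|u-u_0|\le k/2$ thus contributes $O(\alpha_0^{-2})$ to $\mathcal E$.

The rest of the contour has polynomial length. Indeed, $v\le\sqrt D$, and $v(u)$ takes each positive value at most $2D$ times. Its contribution is therefore $O(D^Ce^{-k})$. Altogether, $|\mathcal E|\le Ck^{1/5}=o(v_0)$.

After rescaling by $v_0/\pi$, the kernel converges to the sine kernel on compact sets, uniformly in $V$ and in the regular point $x_0$. The correlation functions of the Palm measure at $x_0$ are determinants of this kernel divided by $\mathcal K(x_0,x_0)$, so they converge as well. The limiting process is determined by its correlation functions [11]. Hence the rescaled gaps following an eigenvalue at $x_0$ converge in law to $(\zeta_1,\dots,\zeta_L)$, again uniformly.

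Integrate this against the intensity $\mathcal K(x_0,x_0)\,dx_0=(1+o(1))\,\nu(dx_0)$ on the regular set. We obtain

$$\mathbb E\sum_{\lambda_i\text{ regular}}\Phi(g_i,\dots,g_{i+L-1})\le D\big(\mathbb E\Phi(\zeta_1,\dots,\zeta_L)+o(1)\big). \tag{22}$$

Since the $\zeta_j$ are almost surely positive, most indices with $\lambda_i$ regular also satisfy

$$g_i,\dots,g_{i+L-1}\ge\frac{30}{k\,v(\lambda_i)}. \tag{23}$$

### 3. Most dense indices are regular

Assume (16), and let $i$ be dense. The interval $[\gamma_i,\gamma_{i+1}]$ has $\nu$-mass one and length at most $3k^{-4}$, and it lies within distance one of $\lambda_i$. Its part with $v<2k^2$ has mass $o(1)$. By (19), apart from $o(D)$ indices $i$, its part with $\alpha<2k^{-1/10}$ has mass at most $1/2$.

For every other dense index, the interval contains a point with $v\ge2k^2$ and $\alpha\ge2k^{-1/10}$. By (20), $\lambda_i$ is then regular. Applying (20) at $\lambda_i$, and using (16) again, gives

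$$d_i\le\gamma_{i+2k}-\gamma_{i-2k}+2D^{-10}\le30k/v(\lambda_i).$$

The two assertions of Theorem 1 now follow from (22) and (23). ∎
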